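# The Least Sensitive Attention Rule: Sharp Lower Bounds for Wide Catformers and Residual Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis et al. (2021) derive sensitivity about $\log N$ for a Catformer of depth $N$, assuming that its modules preserve variance and have input sensitivity 1. We determine how close attention can come to these assumptions when softmax may be replaced by another rule.

We work at Gaussian initialization in the many-head limit, with $T$ orthogonal tokens, no mask, and head dimension at least $\log^3T$. Take any smooth, permutation-equivariant, variance-preserving dot-product rule whose rows have bounded $\ell_1$ norm. A Catformer built from it, of depth $(\log T)^{\omega(1)}\le N\le T^{o(1)}$, has sensitivity at least $N^{(1-o(1))\log T}$. Explicit rules show that the constant 1 is optimal. Softmax misses it: at $\beta>1$ times the critical inverse temperature, its constant is $4\beta/3$.

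We also prove bounds for general equivariant attention and for causal sliding windows, and find the exact finite-width optimum for a block-normalized Catformer with sparse modules.

## A. Related Work

**Sensitivity** Davis et al. (2021) formalize the amplification effect of Liu et al. (2020). If module $i$ supplies a fraction $\rho_i$ of the variance, their calculus gives sensitivity $\sum_i\rho_i$. Feedforward networks have $\rho_i=1$ and post-norm networks have $\rho_i=1/2$. Pre-norm networks, AdMin and the Catformer have $\rho_i=1/(i+1)$.

If each module instead multiplies the variance of incoming perturbations by a *gain* $\lambda$, the relevant quantity is

$$\Pi_N(\lambda)=\prod_{i=1}^N\bigl(1+\rho_i(\lambda-1)\bigr).\tag{1}$$

Such products are standard in signal propagation (Poole et al., 2016; Doshi et al., 2023). For the Catformer, $\Pi_N(\lambda)=\frac1{N+1}\binom{N+\lambda}{N}$. For fixed $\kappa>0$, this gives $\Pi_N(\kappa\log T)=N^{(\kappa+o(1))\log T}$ once $\log N/\log\log T\to\infty$.

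Our question is how small a designer can make $\lambda$. The table gives the answers in the many-head limit for variance-preserving modules. The first four rows assume orthogonal tokens, bounded row norms, head dimension at least $\log^3T$ and $\sum_i\rho_i=o(\log T)$.

| Attention rule | Gain | Result |
|---|---|---|
| Any equivariant dot-product rule | $\ge(1-\varepsilon)\log T$ | Theorem 2 |
| The rule of Section C.2 | $\le(1+\varepsilon)\log T$ | Proposition 5 |
| Softmax at inverse temperature $\beta\sqrt{2\log T}$, $\beta>1$ | $(4\beta/3\pm\varepsilon)\log T$ | Proposition 4 |
| Any equivariant dot-product rule on causal windows of length $T$, with $\rho_i\le\frac12$ | $\ge(\frac12-\varepsilon)\log T$ | Theorem 3 |
| Any equivariant rule of mass $R$ with equal row sums that does not contract exchangeable tokens | $\ge\frac12\log\frac{T}{8R^2}$, and $\frac12$ is sharp | Theorem 1, Proposition 6 |

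**Attention at initialization** The many-head limit is due to Hron et al. (2020). Cowsik et al. (2024) and Alekseev (2026) follow gradients through softmax Transformers on symmetric token configurations, which we also use.

The closest work is Giorlandino & Goldt (2025). They map softmax attention to the random energy model of Derrida (1981), locate the threshold $\sqrt{2\log T}$, and derive one-layer query and key gradients by methods of statistical physics. Chen et al. (2025) obtain bounded Jacobians with identity query and key weights, where a token selects itself. These papers analyze softmax, whereas we optimize over the rule. A precedent is Yang et al. (2019), who show that no choice of nonlinearity prevents gradient explosion in plain batch-normalized networks.

**Smoothness and sparsity** Castin et al. (2024) and Emadi (2026) bound Lipschitz constants of softmax attention. Epasto et al. (2020) optimize over substitutes for softmax, trading worst-case smoothness against approximation of the maximum. Worst-case lower bounds do not control sensitivity, which is an average, and they need not multiply across layers. Price et al. (2024) identify instabilities of particular sparse activations.

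**Techniques** Lemma 1 is the Gaussian form of an entropy argument of Falik & Samorodnitsky (2007). The instability of the location of a Gaussian maximum is a theme of Chatterjee (2014). To our knowledge, the bounds over all attention rules, their optimal constants and the matching constructions are new.

## B. Sensitivity Lower Bounds

Let $T\ge2$, $J=\mathbf 1\mathbf 1^\top/T$ and $P=I-J$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\langle X,X'\rangle=XX'^\top/n$ for $T\times n$ matrices. A matrix $M=uP+wJ$ is *exchangeable*, and we set $[M]=u=M_{11}-M_{12}$.

**Definition 1** (Sensitivity). All weights are independent $\mathcal N(0,1/\text{fan-in})$. A dot denotes the derivative in the direction of an independent copy of the weights. The sensitivity of $F$ is $\mathbb S[F]=\mathbb E|\dot F|^2/\mathbb E|F|^2$.

This is the gradient form in Proposition 5 of Davis et al. (2021).

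**Definition 2** (Networks). The input $Y_0\in\mathbb R^{T\times d}$ has Gram matrix $C_0=\langle Y_0,Y_0\rangle$ with unit diagonal. A *wiring* is a sequence of probability vectors $(p_{ij})_{0\le j\le i}$. The state $X_i$ is either $\sum_j\sqrt{p_{ij}}\,Y_j$ or the concatenation of the blocks $\sqrt{(i+1)p_{ij}}\,Y_j$. Module $i$ computes

$$Y_i=\mathsf{concat}_{h\le H}\bigl[\Phi_i(X_{i-1}W_{ih})\bigr]\,U_i\in\mathbb R^{T\times d}.$$

The *head* $\Phi_i$ is any $C^1$ map between matrices with $T$ rows that is polynomially bounded, together with its derivative.

A wiring is *residual* with rates $\rho_i$ if $p_{ii}=\rho_i$ and $p_{ij}=(1-\rho_i)p_{i-1,j}$ for $j<i$. This covers every architecture named before (1), including the Catformer. As in Davis et al., normalization is division by a constant, and it is absorbed in the wiring.

**Proposition 1** (Wide limit). *As $d,H\to\infty$ with everything else fixed, $\langle X_i,X_i\rangle\to C_i$, $\langle X_i,\dot X_i\rangle\to0$ and $\langle\dot X_i,\dot X_i\rangle\to\Theta_i-C_i$ in every $L^p$, $p<\infty$. Here $C_i=\sum_jp_{ij}G_j$ and $\Theta_i=\sum_jp_{ij}\Xi_j$, with $G_0=\Xi_0=C_0$ and*

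$$G_i=\mathbb E\langle\Phi_i(Z),\Phi_i(Z)\rangle,\qquad \Xi_i=2G_i+\mathbb E\langle\dot\Phi_i,\dot\Phi_i\rangle,\qquad\dot\Phi_i=d\Phi_i(Z)[\dot Z].$$

*The matrices $Z$ and $\dot Z$ are independent, with i.i.d. columns of laws $\mathcal N(0,C_{i-1})$ and $\mathcal N(0,\Theta_{i-1})$.*

*Proof.* Induct on $i$ and write $X=X_{i-1}$. Given the earlier layers, the pairs $(XW_h,\dot XW_h+X\dot W_h)$ are i.i.d. over heads and have i.i.d. centered Gaussian columns. Their covariance converges to $\mathrm{diag}(C_{i-1},\Theta_{i-1})$. Moments of $(\Phi,\dot\Phi)$ are continuous, polynomially bounded functions of this covariance.

Let $O$ be the concatenation of the heads. Chebyshev's inequality gives $\langle O,O\rangle\to G_i$, $\langle O,\dot O\rangle\to0$ and $\langle\dot O,\dot O\rangle\to\mathbb E\langle\dot\Phi_i,\dot\Phi_i\rangle$.

The columns of $(Y_i,\dot Y_i)=(OU,\dot OU+O\dot U)$ are again conditionally i.i.d. centered Gaussians. Hence $\langle Y_i,Y_i\rangle\to G_i$ and $\langle\dot Y_i,\dot Y_i\rangle\to\Xi_i-G_i$, while $\langle Y_i,\dot Y_i\rangle$ and the Gram matrices with earlier blocks tend to zero. All moments stay bounded, so convergence holds in $L^p$. □

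Until Section C.5, $\mathbb S$ denotes this limit, and modules are *variance preserving*, meaning that $G_i$ has unit diagonal. Until Section C.4, $C_0$ is exchangeable and heads are *equivariant*, meaning that they commute with permutations of the tokens. All the limiting matrices are then exchangeable and positive semidefinite, so

$$1+\mathbb S[X_N]=(\Theta_N)_{11}\ge(1-1/T)[\Theta_N].\tag{2}$$

We use three Gaussian inequalities. Let $\xi,\xi'$ be jointly Gaussian standard vectors with $\mathbb E\xi\xi'^\top=rI$.

- **Poincaré** $\operatorname{Var}f(\xi)\le\mathbb E|\nabla f|^2$.
- **Log-Sobolev** (Gross, 1975) $\mathbb E[f^2\log(f^2/\mathbb Ef^2)]\le2\mathbb E|\nabla f|^2$.
- **Hypercontractivity** (Nelson, 1973) $\mathbb Ef(\xi)h(\xi')\le\|f\|_p\|h\|_p$ whenever $|r|\le p-1$.

**Lemma 1.** *Let $F(\xi)\in\mathbb R^T$ be $C^1$, with $\mathbb E|F_s|\le B/T$ for all $s$ and $x=\mathbb E|F|^2<\infty$. Then $\mathbb E|\nabla F|^2\ge\frac x2\log(xT/B^2)$.*

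*Proof.* Let $x_s=\mathbb EF_s^2$. Jensen's inequality under the density $F_s^2/x_s$ gives

$$\mathbb E[F_s^2\log(F_s^2/x_s)]\ge x_s\log\bigl(x_s/(\mathbb E|F_s|)^2\bigr)\ge x_s\log(x_sT^2/B^2).$$

Apply log-Sobolev, sum over $s$, and use $\sum_sx_s\log x_s\ge x\log(x/T)$. □

**Definition 3** (Attention). An *attention head* splits its columns as $(Z,V)$ and returns $A(Z)V$, where $A(Z)$ is a $T\times T$ matrix whose entries may have either sign. It has *mass* $R$ if $\mathbb E[\,|A_{ts}|\mid JZ\,]\le R/T$ almost surely, for all $t,s$.

It is a *dot-product head* if $Z=(Q,K)$ has rows $q_t,k_s\in\mathbb R^m$ and row $t$ of $A$ is $a(\ell_t)$. Here $\ell_t=Kq_t/\sqrt m$, and the *rule* $a:\mathbb R^T\to\mathbb R^T$ commutes with permutations.

Since the keys are exchangeable, a rule with $\|a\|_1\le R$ has mass $R$.

**Proposition 2** (Gain rules). *Consider a module with input matrices $C=uP+wJ$ and $\Theta$, where $u>0$. Let $\theta=[\Theta]$, and let $g=[G]/u$ be the factor by which the module scales squared distances between tokens.*

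- ***Any module*** $[\Xi]\ge g\theta$.
- ***Attention of mass R*** *Let $\gamma=\mathbb E|PAP|^2/(T-1)$. Then*
$$[\Xi]\ge\Bigl(g+\frac\gamma2\log\frac{\gamma T}{8R^2}\Bigr)\theta.$$
*If the rows of $A$ have equal sums, then $\gamma=g$.*

*Proof.* Write $Z=\sqrt u\,P\xi+JZ$, with $\xi$ standard Gaussian and independent of $JZ$. Similarly, $\dot Z=\sqrt\theta\,P\xi'+J\dot Z$ with independent centered summands. So every $C^1$ function $F(Z)$ satisfies

$$\mathbb E|\dot F|^2\ge(\theta/u)\,\mathbb E|\nabla_\xi F|^2.\tag{3}$$

- **Any module** Let $F$ be row 1 of $\Phi$ minus row 2. Swapping rows 1 and 2 of $\xi$ negates $F$, so $\mathbb E[F\mid JZ]=0$. Poincaré and (3) give $\mathbb E|\dot F|^2\ge(\theta/u)\mathbb E|F|^2$. This says that $[\mathbb E\langle\dot\Phi,\dot\Phi\rangle]\ge g\theta$.

- **Attention** Let $b\in\mathbb R^T$ be row 1 of $A$ minus row 2. Exchangeability gives $\mathbb E|Pb|^2=2\gamma$. Averaging over $V$ and $\dot V$,
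$$[G]=u\gamma+\frac w2\mathbb E|Jb|^2,\qquad[\Xi]\ge\theta\gamma+\frac w2\mathbb E|J\dot b|^2+\frac u2\mathbb E|P\dot b|^2.\tag{4}$$
The same swap negates $Jb$, so $\mathbb E|J\dot b|^2\ge(\theta/u)\mathbb E|Jb|^2$. The first two terms in the bound on $[\Xi]$ therefore sum to at least $g\theta$.

  For the third term, apply Lemma 1 to $Pb$ given $JZ$, with $B=4R$. By (3) and convexity of $x\log x$,
$$\mathbb E|P\dot b|^2\ge(\theta/u)\,\gamma\log(\gamma T/8R^2).$$
Finally, equal row sums mean $Jb=0$, and then (4) gives $\gamma=g$. □

For a general wiring, define $\Pi_0=1$ and $\Pi_i=p_{i0}+\sum_{j=1}^ip_{ij}\lambda_j\Pi_{j-1}$. For residual wirings this is $\prod_{j\le i}(1+\rho_j(\lambda_j-1))$, in agreement with (1).

**Theorem 1** (General attention). *Take any wiring, an exchangeable input and equivariant variance-preserving modules, with $[C_i]>0$ for $i<N$. For each $i$, let $\lambda_i$ be the largest gain that Proposition 2 provides. Then for all $T$ and $N$,*

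$$1+\mathbb S[X_N]\ge(1-1/T)[C_0]\,\Pi_N(\lambda_1,\dots,\lambda_N).$$

*In particular, every attention module with mass $R$, equal row sums and $g\ge1$ has $\lambda_i\ge1+\frac12\log(T/8R^2)$.*

*Proof.* By Propositions 1 and 2, $[\Theta_i]\ge p_{i0}[C_0]+\sum_{j\ge1}p_{ij}\lambda_j[\Theta_{j-1}]$. Induction gives $[\Theta_i]\ge[C_0]\Pi_i$, and (2) finishes the proof. □

The same recursion gives $[C_N]=[C_0]\Pi_N(g_1,\dots,g_N)$. Thus an interleaved module can lower the bound only by contracting the tokens toward each other.

For dot-product rules the constant doubles, and no hypothesis on $g$ or on row sums is needed. Call a head *centered tokenwise* if it applies to each row one function with mean zero under the standard Gaussian. Bias-free tanh and SwiGLU layers are examples.

**Theorem 2** (Dot-product attention). *Fix $R\ge1$ and $0<\varepsilon<1$. Let $C_0=I$, and take a residual wiring with $\sum_i\rho_i\le(\log T)/(6R^2)$. Suppose that the modules $i\in\mathcal A$ are dot-product modules with $\|a\|_1\le R$ and $m\ge\log^3T$, that the others are centered tokenwise, and that all preserve variance. For $T\ge T_0(R,\varepsilon)$,*

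$$1+\mathbb S[X_N]\ge(1-1/T)\prod_{i\in\mathcal A}\bigl(1+(1-\varepsilon)\rho_i\log T\bigr).$$

*Proof.* Error terms below are uniform over layers and rules. Let $c_i=(C_i)_{12}$. For a given module, write $c$ for its input correlation and $u=1-c$. Let $M$ be the $2\times2$ matrix with entries $q_t\cdot q_{t'}/m$.

*Step 1: the tokens stay nearly orthogonal.* Set $\eta=2T^{-1/3}$. We show by induction that $c_i\ge0$ and

$$c_i+\eta\le\eta\prod_{j\le i}(1+R^2\rho_j)\le2T^{-1/6}.$$

It suffices to prove $0\le G_{12}\le R^2(c+\eta)$ for each module.

For a tokenwise module, the Hermite expansion gives $G_{12}=\sum_{n\ge1}w_nc^n$ with $w_n\ge0$ and $\sum w_n=1$. So $0\le G_{12}\le c$, which also shows $g\ge1$.

For attention, $G_{12}=\mathbb E\,a(\ell_1)^\top Ca(\ell_2)$. Given $K$, a Hermite expansion in the queries shows that this is nonnegative.

Now condition on $\mathcal G=\sigma(Q,J\ell_1,J\ell_2)$. Then $P\ell_t=\sqrt{uM_{tt}}\,P\xi_t$, where the standard vectors $\xi_1,\xi_2$ have correlation $r=M_{12}/\sqrt{M_{11}M_{22}}$. Each $|a_s(\ell_t)|$ is at most $R$ and has conditional mean at most $R/T$. Its conditional $L^{3/2}$ norm is therefore at most $RT^{-2/3}$. When $|r|\le1/2$, hypercontractivity gives

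$$\sum_s\mathbb E\bigl[\,|a_s(\ell_1)a_s(\ell_2)|\mid\mathcal G\,\bigr]\le R^2T^{-1/3}.$$

Since $c\le1/4$, we have $\Pr(|r|>1/2)\le e^{-\Omega(m)}\le T^{-1/3}$. Writing $C=uI+c\mathbf 1\mathbf 1^\top$ now gives $G_{12}\le R^2(\eta+c)$.

It follows that $u$ and $[G]$ are both $1-o(1)$. Also $w|Jb|^2\le(1+cT)\,4R^2/T=o(1)$. By (4), $\gamma=1+o(1)$.

*Step 2: queries and keys both perturb the logits.* Let $K_\parallel$ be $K$ with its rows projected onto $\mathrm{span}(q_1,q_2)$, and let $\mathcal F=\sigma(Q,K_\parallel)$. Both $\ell_1$ and $\ell_2$ are $\mathcal F$-measurable. Since $\dot\ell_t=(\dot Kq_t+K\dot q_t)/\sqrt m$, for $t,t'\in\{1,2\}$ we have

$$\mathbb E[\dot\ell_t\dot\ell_{t'}^\top\mid\mathcal F]=M_{tt'}\Theta+\Theta_{tt'}\Bigl(\frac{m-2}mC+\frac1mK_\parallel K_\parallel^\top\Bigr).\tag{5}$$

Call this $2T\times2T$ block matrix $\Sigma$. We have $\Theta\succeq\theta P$ and $C\succeq uP$, and the leading $2\times2$ block of $\Theta$ dominates $\theta(1-2/T)I_2$. On a $Q$-measurable event $\mathcal E$ of probability $1-o(1)$, also $M=I_2+o(1)$. On $\mathcal E$, therefore,

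$$\Sigma\succeq(2-o(1))\,\theta\,I_2\otimes P\succeq(2-o(1))\,\theta\,M\otimes uP.\tag{6}$$

*Step 3: the gain.* Given $\mathcal G$, the pair $(P\ell_1,P\ell_2)$ is a linear image of a standard Gaussian vector $\zeta$ and has covariance $M\otimes uP$. The vector $P\dot b$ is an $\mathcal F$-measurable linear function of $(\dot\ell_1,\dot\ell_2)$. So (6) gives, on $\mathcal E$,

$$\mathbb E[\,|P\dot b|^2\mid\mathcal F\,]\ge(2-o(1))\,\theta\,|\nabla_\zeta Pb|^2.$$

Apply Lemma 1 given $\mathcal G$, with $B=4R$ and $x=\mathbb E[|Pb|^2\mid\mathcal G]$. Since $x\le4R^2$, we have $\mathbb E[x1_{\mathcal E}]=2\gamma-o(1)=2+o(1)$. Using $x\log x\ge-1$, we obtain $\mathbb E|P\dot b|^2\ge(2-o(1))\theta\log T$.

By (4), attention modules have gain at least $(1-o(1))\log T$. Tokenwise modules have gain at least $g\ge1$. The recursion of Theorem 1 completes the proof. □

## C. Sensitivity Derivations

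Sections C.1 and C.2 use the setting of Theorem 2, with $\sum_i\rho_i=o(\log T)$ and attention in every layer. The rules have the form $a=\alpha p$. Here $p$ takes values in the probability simplex and is unchanged when a constant is added to all logits. Each layer's scalar $\alpha$ is fixed by variance preservation.

The calculations of $\alpha$ below use only $0\le c\le2T^{-1/6}$, and they bound $\alpha$ by a constant. So the induction in Step 1 applies, with that constant as $R$. We write $P\ell_1=\sigma P\xi$, where $\xi$ is standard Gaussian and independent of

$$\sigma=\sqrt{uM_{11}}=1+O_{L^2}(\log^{-3/2}T).$$

**Proposition 3** (Gain of a given rule). *Suppose that the Jacobian $D$ of $a$ satisfies $\sum_{s,s'}|D_{ss'}|=O(\sqrt{\log T})$ uniformly. With $\lambda=2\mathbb E|D(\ell_1)|^2$,*

$$[\Xi]\ge(\lambda-o(\log T))[\Theta],\qquad\Xi_{11}\le(\lambda+o(\log T))\Theta_{11}.$$

*Proof.* The assumptions give $D=PDP$ and $|D|^2=O(\log T)$. By (6),

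$$\mathbb E|P\dot b|^2\ge(2-o(1))\,\theta\,\mathbb E\bigl[1_{\mathcal E}(|D(\ell_1)|^2+|D(\ell_2)|^2)\bigr],$$

and (4) gives the first bound.

For the second, $\Xi_{11}=2+\mathbb E\,a^\top\Theta a+u\,\mathbb E|D\dot\ell_1|^2$. The first two terms sum to at most $(2+R^2)\Theta_{11}$. By (5),

$$\mathbb E[\,|D\dot\ell_1|^2\mid\mathcal F\,]\le(M_{11}\theta+\Theta_{11})|D|^2+\Theta_{11}|DK_\parallel|^2/m.$$

Here $\theta\le\frac T{T-1}\Theta_{11}$ and $\mathbb E|M_{11}-1|=o(1)$. Each row of $K_\parallel$ is a two-dimensional standard Gaussian, so the largest squared row norm has mean $O(\log T)$. Hence $\mathbb E|DK_\parallel|^2/m=O(\log^2T/m)=o(1)$. □

### C.1. Softmax

**Proposition 4.** *In this setting, fix $\beta>1$ and $0<\varepsilon<1$, and let $p(\ell)=\mathrm{softmax}(\beta\sqrt{2\log T}\,\ell)$. For large $T$,*

$$(1-1/T)\,\Pi_N\bigl((\tfrac{4\beta}3-\varepsilon)\log T\bigr)\le1+\mathbb S[X_N]\le\Pi_N\bigl((\tfrac{4\beta}3+\varepsilon)\log T\bigr).$$

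*Proof.* The moments we need are classical for the random energy model. We derive them in the manner of Ghirlanda & Guerra (1998). Put $t_*=\sqrt{2\log T}$ and $\nu=\beta\sigma t_*$, so that $p=\mathrm{softmax}(\nu\xi)$.

Fix $0<\delta<1$ and let $h=(1-\delta)t_*$. Given $\sigma$ with $\nu\ge t_*$,

$$\mathbb E\sum_se^{\nu\xi_s}1\{\xi_s\le h\}\le Te^{\nu h-h^2/2}\le e^{\nu t_*-\delta^2t_*^2/2}.$$

Moreover, $\max_s\xi_s/t_*\to1$ in probability, and $\max_s|\xi_s|/t_*$ is bounded in $L^2$. Hence $\mathbb E\sum_sp_s|\xi_s/t_*-1|\to0$.

Let $y_k=\sum_sp_s^k$. Apply Gaussian integration by parts to $\sum p_s\xi_s$, to $\sum p_s^2\xi_s$ and to $y_2\sum p_s\xi_s$. Up to $o(1)$, this gives

$$\frac1\beta=1-\mathbb Ey_2,\qquad\frac{\mathbb Ey_2}\beta=2\mathbb E(y_2-y_3),\qquad\frac{\mathbb Ey_2}\beta=\mathbb E(y_2+2y_3-3y_2^2).$$

Two thirds of the second identity minus one third of the last gives

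$$\mathbb E|\mathrm{diag}(p)-pp^\top|^2=\mathbb E(y_2-2y_3+y_2^2)=\frac{\mathbb Ey_2}{3\beta}+o(1).$$

Variance preservation gives $\alpha^2=1/\mathbb Ey_2+o(1)=\beta/(\beta-1)+o(1)$. Since $D=\alpha\beta t_*(\mathrm{diag}(p)-pp^\top)$, Proposition 3 applies with $\lambda=(4\beta/3+o(1))\log T$. Iterate it and use (2). □

### C.2. An Optimal Dot-Product Rule

We replace the exponential in softmax by another increasing function. Near the largest logits it grows at half the critical rate, and it then saturates.

Fix a large $L$. Define $\tau$ by $T\varphi(\tau)=\tau$, where $\varphi$ is the standard normal density, so that $\tau^2=(2+o(1))\log T$. Set

$$f(x)=\frac1{e^{-2x}+e^{-x/2}+e^{-L/2}},\qquad\psi(z)=f(\tau(z-\tau)).$$

Then $0<f\le e^{L/2}$ and $0<f'\le2f$, and both $\log f$ and $\log f'$ are Lipschitz.

For standard normal $z$, the variable $\tau(z-\tau)$ has density $T^{-1}e^{-x-x^2/2\tau^2}$. By dominated convergence as $T\to\infty$,

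$$\begin{aligned}T\,\mathbb E\psi&\to\textstyle\int fe^{-x}\le3,\\ T\,\mathbb E\psi^2&\to\textstyle\int f^2e^{-x}=L+O(1),\\ T\tau^{-2}\,\mathbb E\psi'^2&\to\textstyle\int f'^2e^{-x}=L/4+O(1).\end{aligned}\tag{7}$$

The first estimate uses $f\le\min(e^{2x},e^{x/2})$. For the other two, note that on $[0,L]$ both $fe^{-x/2}$ and $2f'/f$ equal $1+O(e^{-3x/2}+e^{(x-L)/2})$. Outside this interval, $fe^{-x/2}$ decays exponentially.

With $B=e^L$, the rule is

$$p_s(\ell)=\frac{\psi((P\ell)_s)+B/T}{\sum_{s'}\bigl(\psi((P\ell)_{s'})+B/T\bigr)}.\tag{8}$$

**Proposition 5.** *In this setting, for every $\varepsilon>0$ there is an $L$ such that, for large $T$, rule (8) has $\|a\|_1\le e^L$ and*

$$1+\mathbb S[X_N]\le\Pi_N((1+\varepsilon)\log T).$$

*Proof.* Let $y=\sum_s\psi(z_s)/B$ and $h_s(z)=(\psi(z_s)+B/T)/(1+y)$, so that $p(\ell)=h(P\ell)/B$. Column $s$ of $\nabla h$ is

$$\frac{\psi'(z_s)}{1+y}\,(e_s-h/B).$$

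The absolute entries of $\nabla h$ sum to at most $2\sum_s\psi'(z_s)/(1+y)\le4B\tau$. Since $|h/B|\le y+T^{-1/2}$, column $s$ has Euclidean norm at most $(1+T^{-1/2})\psi'(z_s)$. Multiplying on the right by $P$ at most doubles the entry sum and does not increase the Frobenius norm.

With probability $1-o(1)$ we have $\|P\ell_1-\xi\|_\infty=o(1/\tau)$. On this event, replacing $P\ell_1$ by $\xi$ changes each value of $\psi$ and $\psi'$ by a factor $1+o(1)$. The complement is negligible because $|h|\le B$ and $|\nabla h|\le4B\tau$. So (7) gives

$$\mathbb E|\nabla h(P\ell_1)|^2\le(L/4+O(1))\tau^2.$$

Independence of the coordinates of $\xi$ and Jensen's inequality give

$$\mathbb E|h(P\ell_1)|^2\ge T\,\mathbb E\psi^2\cdot\Bigl(1+\frac{e^{L/2}+T\,\mathbb E\psi}B\Bigr)^{-2}-o(1)\ge L-O(1).$$

Variance preservation forces $(\alpha/B)^2\le1/(L-O(1))$, and in particular $\alpha\le B$. Proposition 3 applies with

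$$\lambda\le2\tau^2\,\frac{L/4+O(1)}{L-O(1)}=(1+O(1/L))\log T.\qquad\square$$

Thus the constant 1 in Theorem 2 cannot be raised, and softmax with $\beta>1$ exceeds it by more than a third.

### C.3. An Optimal General Rule

The constant $\frac12$ in Theorem 1 is also optimal, across the whole range of masses. We use the input $C_0=\frac T{T-1}P$, which consists of orthogonal tokens after centering and rescaling.

**Proposition 6.** *Let $\varepsilon>0$ and $R\ge1$, with $T/R^2$ sufficiently large in terms of $\varepsilon$. On this input there is an equivariant variance-preserving attention head with mass $R$, equal row sums and $g=1$ such that, for every wiring and depth,*

$$1+\mathbb S[X_N]\le\Pi_N\bigl((\tfrac12+\varepsilon)\log(T/R^2)\bigr).$$

*Proof.* Define $\tau$ and $\psi$ with $T/R^2$ in place of $T$, so that (7) holds with the same replacement. Take three columns $q,k,v\in\mathbb R^T$ and set

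$$A=\alpha\,q\,\psi(k)^\top P,\qquad\Phi=Av.$$

All row sums vanish. If $C=C_0$, then $G=\alpha^2\frac T{T-1}\mathbb E|P\psi(k)|^2\,C_0$. Choose $\alpha$ so that $G=C_0$. Every layer then has $C=C_0$, $g=1$ and $JZ=0$.

Since $\psi$ is increasing and $k_1,k_2$ are negatively correlated, $0\le\mathbb E\psi(k_1)\psi(k_2)\le(\mathbb E\psi)^2$. By (7),

$$\mathbb E|P\psi(k)|^2=(T-1)\bigl(\mathbb E\psi^2-\mathbb E\psi(k_1)\psi(k_2)\bigr)=(L+O(1))R^2.$$

Hence $\mathbb E|A_{ts}|\le2\alpha\,\mathbb E\psi\le R/T$ for large $L$.

Suppose that $\Theta=\kappa C_0$ with $\kappa\ge1$. Perturbing $q$ contributes $\kappa C_0$ to $\Xi$, and so does perturbing $v$. Perturbing $k$ contributes $\kappa\chi C_0$, where

$$\chi\le\frac{T\,\mathbb E\psi'^2}{\mathbb E|P\psi(k)|^2}=\bigl(\tfrac12+O(1/L)\bigr)\log(T/R^2).$$

So $\Xi=\kappa'C_0$ with $1\le\kappa'\le(4+\chi)\kappa$. Induction along the wiring gives the claim. □

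### C.4. Causal Windows

A logarithmic gain persists without global symmetry. Take more than $NT$ orthogonal tokens. Token $t\ge T$ applies the rule $a$ to the logits of tokens $t-T+1,\dots,t$, and earlier tokens receive attention output zero. In layer $i$ we consider only positions $t>iT$, and require variance preservation there. Proposition 1 still applies, since its proof uses no symmetry.

**Theorem 3.** *Fix $R\ge1$ and $0<\varepsilon<1/20$. Take modules as in Theorem 2, restricted to these windows, and a residual wiring with $\rho_i\le1/2$ and $\sum_i\rho_i\le\varepsilon(\log T)/R^2$. For large $T$, the sensitivity of the last token satisfies*

$$1+\mathbb S\ge\prod_{i\in\mathcal A}\bigl(1+(\tfrac12-9\varepsilon)\rho_i\log T\bigr).$$

*Proof.* Let $c_i$ be the largest absolute off-diagonal entry of $C_i$ on the positions considered, and let $\eta=10T^{2\varepsilon-1}$. We show by induction that $c_i+\eta\le\eta\prod_{j\le i}(1+R^2\rho_j)$. This implies $c_i\le T^{4\varepsilon-1}$. Note also that $C_i\succeq\prod_j(1-\rho_j)I\succeq T^{-2\varepsilon}I$.

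Let $C=I+\Delta$ be the Gram matrix of one window. Then

$$\Omega:=C^{-1}-I=-\Delta+\Delta C^{-1}\Delta,\qquad C^{1/2}-I=\tfrac12\Delta-\tfrac12\Delta(I+C^{1/2})^{-2}\Delta.$$

Each column of $\Delta$ has squared norm at most $T^{8\varepsilon-1}$. So the entries of these two matrices are bounded in absolute value by $2T^{-1/2}$ and $T^{8\varepsilon-1}$, respectively.

*No key is favored.* Given $Q$, the logits of token $t$ are $\sqrt{M_{tt}}\,z$, where $M_{tt}=|q_t|^2/m$ and $z\sim\mathcal N(0,C)$. With $h=z_{s'}-z_s$, swapping $z_s$ and $z_{s'}$ changes $z^\top C^{-1}z$ by

$$2h\bigl((\Omega z)_s-(\Omega z)_{s'}\bigr)+O(h^2T^{-1/2}).$$

Each $(\Omega z)_s$ is Gaussian with variance $\Omega_{ss}\le2T^{-1/2}$. Outside an event of probability $1/T$, the swap therefore changes the density by a factor of at most 2. Equivariance of $a$ gives $\mathbb E[|a_s|\mid Q]\le2\mathbb E[|a_{s'}|\mid Q]+R/T$. Averaging over $s'$ yields $\mathbb E[|a_s|\mid Q]\le3R/T$.

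*The induction closes.* Except with probability $1/T$, two given queries have cosine at most $\varepsilon$ in absolute value. In that case, hypercontractivity with exponent $1+\varepsilon$ bounds the expected absolute inner product of their attention rows by $9R^2T^{2\varepsilon-1}$. Hence $|G_{tt'}|\le R^2(\eta+c)$. Tokenwise modules have $|G_{tt'}|\le c$, so the induction proceeds as before.

*The gain.* Given $Q$ and $Kq_t$, the query perturbation alone gives $\dot\ell_t$ covariance at least $(1-1/m)\Theta_{tt}C$. Set $F(\xi)=C^{1/2}a(\sqrt{M_{tt}}\,C^{1/2}\xi)$. Then

$$\Xi_{tt}\ge(1-1/m)\,\Theta_{tt}\,\mathbb E\bigl[|\nabla F|^2/M_{tt}\bigr].$$

We have $\mathbb E|F|^2=1$, $|F|\le R$ and $\mathbb E[|F_s|\mid Q]\le6RT^{8\varepsilon-1}$. Apply Lemma 1 given $Q$, on an event of probability $1-o(1)$ where $M_{tt}=1+o(1)$. This gives $\Xi_{tt}\ge(\frac12-8\varepsilon-o(1))\Theta_{tt}\log T$.

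Tokenwise modules have $\Xi_{tt}\ge\Theta_{tt}$ by Poincaré. Iterating $(\Theta_i)_{tt}=(1-\rho_i)(\Theta_{i-1})_{tt}+\rho_i(\Xi_i)_{tt}$ proves the bound. □

### C.5. Sparse Modules at Finite Width

For selection among hidden units or experts, the same extremal problem can be solved exactly at finite width. Consider one token and a Catformer that normalizes each block:

$$x_i=\mathsf{concat}[y_0,\dots,y_i],\qquad y_i=\mathsf{norm}\bigl(U_i\,o_i(W_ix_{i-1})\bigr)\in\mathbb R^d.$$

Here $\mathsf{norm}(y)=\sqrt d\,y/|y|$ and $|y_0|^2=d$. Call $o_i$ *$\delta$-sparse* if it is locally Lipschitz, never equals the zero vector, and each coordinate is nonzero with probability at most $\delta$ on a standard Gaussian input.

Let $\Lambda(\delta)$ be the infimum of $\mathbb E\phi'^2/\mathbb E\phi^2$ over nonzero Lipschitz $\phi$ compactly supported in a half-line of Gaussian measure $\delta$. We use the Gaussian Faber–Krahn inequality (Ehrhard, 1984). It states that, in every dimension, a bounded locally Lipschitz $f$ with $\Pr(f\ne0)\le\delta$ satisfies $\mathbb E|\nabla f|^2\ge\Lambda(\delta)\mathbb Ef^2$.

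**Theorem 4.** *Let $d\ge3$, $0<\delta\le1/2$, $\omega=\frac{d-1}{d-2}$ and $\lambda=\omega\Lambda(\delta)$. Over $\delta$-sparse maps of all dimensions, this block-normalized Catformer has*

$$\inf\mathbb S[x_N]=\frac{\lambda+\omega}{\lambda-1}\bigl(\Pi_N(\lambda)-1\bigr),$$

*which has order $N^{\lambda-1}$.*

*Proof.* The norm of $x=x_{i-1}$ is constant, so $\dot x\perp x$. Given the earlier layers, $z=Wx$ is therefore standard Gaussian and independent of $\dot z=W\dot x+\dot Wx$. For $v=o(z)/|o(z)|$, this gives

$$\mathbb E|\dot v|^2=(1+\mathbb S[x])\,\mathbb E|\nabla v|^2.$$

Likewise $\dot v\perp v$. So $Uv$ and $U\dot v+\dot Uv$ are conditionally independent isotropic Gaussians, with variance ratio $1+|\dot v|^2$. Normalization removes the radial component, and $\mathbb E[1/\chi_d^2]=1/(d-2)$. Therefore

$$\mathbb S[y_i]=\omega\bigl(1+(1+\mathbb S[x_{i-1}])\,\mathbb E|\nabla v|^2\bigr),\qquad\mathbb S[x_i]=\frac{i\,\mathbb S[x_{i-1}]+\mathbb S[y_i]}{i+1}.$$

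Applying Faber–Krahn to each coordinate of $v$ gives $\mathbb E|\nabla v|^2\ge\Lambda(\delta)$. With equality, the recursion solves to the stated formula.

To approach equality, take a near-minimizer $\phi$ and set

$$o(z)=\Bigl(\phi(z_1),\dots,\phi(z_k),\bigl(1-\textstyle\sum_j\phi(z_j)^2\bigr)_+\Bigr).$$

We always have $|o|^2\ge3/4$ and $|\nabla o|^2=O(k)$. By Hoeffding's inequality, $\sum_j\phi(z_j)^2\ge(1-\varepsilon)k\,\mathbb E\phi^2$ except with probability $e^{-\Omega(k)}$. So $o$ is $\delta$-sparse for large $k$. Since $|\nabla v|\le|\nabla o|/|o|$, we get $\limsup_k\mathbb E|\nabla v|^2\le\mathbb E\phi'^2/\mathbb E\phi^2$. □

The Hermite polynomials $z$ and $z^3-3z$ are positive Dirichlet eigenfunctions on $(0,\infty)$ and $(\sqrt3,\infty)$. Hence $\Lambda(1/2)=1$ and $\Lambda(1/25)\ge3$. At the sparsity of ReLU, letting $d\to\infty$ recovers the logarithmic law of Davis et al. If each unit is active at most 4% of the time, sensitivity is at least of order $N^2$ at every width $d\ge3$.

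## D. Scope

All results concern Gaussian initialization and make no claim about training. The attention results take the many-head limit first and omit positional terms in the logits. We do not determine the optimal constant for a fixed small $R$ or for causal windows, and we do not treat the full causal mask.

Variance preservation is essential. Softmax at constant temperature averages orthogonal tokens, so its output variance vanishes as $T$ grows and Theorem 2 does not apply. What Theorem 2 shows is that a dot-product rule with bounded row norms cannot both preserve variance and have unit gain, as the logarithmic law assumes, on long contexts.
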